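\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cZ{{\mathcal Z}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\sD{{\mathsf D}}
\def\sG{{\mathsf G}}
\def\sH{{\mathsf H}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Law}{\mathrm{Law}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

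\title{Relaxation Times of the $N$-Agent Optimum\\ in Potential Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the optimally controlled system of $N$ agents behind a discounted potential mean-field game on the torus, with quadratic control cost and a smooth, possibly non-convex, potential. Along socially optimal equilibria, H\"ofer's Lyapunov functional is, up to an affine change, the limiting relative entropy per agent with respect to the invariant law of this system. We prove that this law satisfies a log-Sobolev inequality uniformly in $N$ if and only if exactly one stationary equilibrium is socially optimal and the free energy has a positive definite Hessian there. In that case we compute the limit of the spectral gap. In all cases we determine the exponential order of the gap. For large discount rates it is given by the free energy barrier. For small discount rates the barrier causes no slowdown, provided that the undiscounted free energy has a unique and nondegenerate minimizer. In the Kuramoto game, the uniform inequality holds exactly in the subcritical regime.
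\end{abstract}

\section{Introduction}

Mean-field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC} as models of large populations of identical agents. For discounted potential games, H\"ofer \cite{Ho} recently found a Lyapunov functional and deduced, without monotonicity, that all limit points of equilibria are stationary. His theorem concerns a continuum of agents. Here we ask what his functional says about a large finite population.

We first describe the model. Let $\T^d=(\R/2\pi\Z)^d$, let $\cP$ be the set of probability measures on $\T^d$, and fix $\rho,\nu>0$. Let $\cF:\cP\to\R$ be a smooth potential (Assumption \ref{asm}) with linear derivative $f=\delta_\mu\cF$. An \emph{equilibrium} is a solution, with $u$ bounded, of
\begin{equation}\label{eq:MFG}
-\partial_tu+\rho u-\nu\Delta u+\tfrac12|\nabla u|^2=f(x,\mu_t),\qquad
\partial_t\mu=\nu\Delta\mu+\nabla\cdot(\mu\nabla u)
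\end{equation}
on $(0,\infty)\times\T^d$. We write $m$ for the density of $\mu$. By \cite[Lemma 2.1]{Ho}, the stationary equilibria are the critical points of the \emph{free energy}
$$
\Phi(\mu):=\rho\nu\,\Ent(\mu)+\frac{\nu^2}2I(\mu)+\cF(\mu),
$$
where $\Ent$ is the entropy and $I$ the Fisher information. Along an equilibrium, set
$$
\cQ(t):=\int_{\T^d}|\nabla u+\nu\nabla\log m|^2\,\d\mu_t,\qquad \cL(t):=\Phi(\mu_t)-\tfrac12\cQ(t).
$$
By \cite[Proposition 2.3]{Ho}, $\cL$ is bounded from below and $\dot\cL=-\rho\cQ$. The value function of the central planner is
\begin{equation}\label{eq:V}
V(\mu):=\inf\Big\{\int_0^\infty e^{-\rho t}\Big(\tfrac12\mu_t(|\alpha_t|^2)+\cF(\mu_t)\Big)\d t\ \Big|\ \partial_t\mu_t=\nu\Delta\mu_t-\nabla\cdot(\mu_t\alpha_t),\ \mu_0=\mu\Big\}.
\end{equation}
Every minimizer is an equilibrium, and we call these equilibria (socially) \emph{optimal}. Let $\cZ$ be the set of optimal stationary equilibria.

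Now consider $N$ agents with dynamics $\d X^i_t=\alpha^i_t\,\d t+\sqrt{2\nu}\,\d B^i_t$, driven by independent Brownian motions. For $x\in(\T^d)^N$ let $\mu^x:=N^{-1}\sum_i\delta_{x_i}$. The agents jointly minimize $\E\int_0^\infty e^{-\rho t}(\frac12\sum_i|\alpha^i_t|^2+N\cF(\mu^{X_t}))\,\d t$. Their value function is the smooth solution of
\begin{equation}\label{eq:HJB}
\rho v_N-\nu\Delta v_N+\tfrac12|\nabla v_N|^2=N\cF(\mu^x),\qquad x\in(\T^d)^N.
\end{equation}
For pair interactions, the optimum is also an open-loop Nash equilibrium of the $N$-player game, since a unilateral deviation changes the player's cost and the joint cost by the same amount. The optimal state $X$ is a reversible diffusion with generator $-L_N$ and invariant law $\pi_N$, where
$$
L_N:=-\nu\Delta+\nabla v_N\cdot\nabla,\qquad \pi_N(\d x)\propto e^{-v_N(x)/\nu}\,\d x.
$$
Let $\gamma_N$ be the \emph{spectral gap} of $L_N$. Let $\ell_N$ be its \emph{log-Sobolev constant}, the largest number such that $2\ell_NH(P|\pi_N)\le\nu I(P|\pi_N)$ for all laws $P$. Here $H(\cdot|\cdot)$ and $I(\cdot|\cdot)$ are the relative entropy and relative Fisher information. We have $0<\ell_N\le\gamma_N$, and $H(\Law(X_t)|\pi_N)$ decays at rate $2\ell_N$. Our questions are:
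\begin{equation}\label{Q1}
\text{Is $\cL$ the limit of an entropy of the $N$-agent system?}
\end{equation}
and
\begin{equation}\label{Q2}
\text{Which features of $\Phi$ decide how long the $N$ agents take to relax?}
\end{equation}

The first question has a short answer. Define
$$
W(\mu):=V(\mu)+\nu\,\Ent(\mu).
$$
We show in Section \ref{sec:entropy} that, along every optimal equilibrium and for $t>0$, $\cL(t)=\rho W(\mu_t)$ and
\begin{equation}\label{eq:answer}
\cL(t)-\min\Phi=\lim_{N\to\infty}\frac{\rho\nu}NH(\mu_t^{\otimes N}|\pi_N),\qquad
\cQ(t)=\lim_{N\to\infty}\frac{\nu^2}NI(\mu_t^{\otimes N}|\pi_N).
\end{equation}
Thus $\dot\cL=-\rho\cQ$ is an entropy dissipation identity.

For the second question, we attach two numbers to a stationary equilibrium $(\bar u,\bar\mu)$. The first is the spectral gap $\lambda_1$ of the single-agent operator $A:=-\nu\Delta+\nabla\bar u\cdot\nabla$. The second is the lowest eigenvalue of the Wasserstein Hessian of $\Phi$,
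\begin{equation}\label{eq:h}
h:=\inf\Big\{\frac{\d^2}{\d\eps^2}\Big|_{\eps=0}\Phi\big(\bar m-\eps\nabla\cdot(\bar m\nabla\phi)\big)\ \Big|\ \phi\in C^\infty(\T^d),\ \bar\mu(|\nabla\phi|^2)=1\Big\}.
\end{equation}
We call $\bar\mu$ \emph{nondegenerate} if $h>0$, and we consider the condition
\begin{equation}\label{U}\tag{U}
\text{$\cZ$ consists of a single measure $\bar\mu$, and $\bar\mu$ is nondegenerate.}
\end{equation}

\begin{Thm}[Main result]\label{thm:main}
Suppose that Assumption \ref{asm} holds.
\begin{enumerate}[(i)]
\item If \eqref{U} fails, then $\ell_N\to0$.
\item If \eqref{U} holds, then $\inf_N\ell_N>0$. Moreover, for every integer $s>d/2+1$ there are $c,C>0$ such that, for all $N$, all $t\ge0$, and all initial configurations,
\begin{equation}\label{eq:turnpike}
\E\|\mu^{X_t}-\bar\mu\|_{H^{-s}}^2\le C\big(e^{-ct}+N^{-1}\big).
\end{equation}
\item If \eqref{U} holds, then
$$
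\lim_{N\to\infty}\gamma_N=\min\Big\{\lambda_1,\ \sqrt{\rho^2/4+h}-\rho/2\Big\}.
$$
\end{enumerate}
\end{Thm}

No convexity or smallness is assumed. Stationary equilibria that are not optimal play no role in \eqref{U}, even if they are strict local minimizers of $\Phi$.

To describe slow relaxation, define the \emph{barrier} of a lower semicontinuous $E:\cP\to(-\infty,\infty]$ by
$$
\sD(E):=\sup_{\mu,\mu^*}\ \inf_\Gamma\ \sup_{r\in[0,1]}\big(E(\Gamma_r)-E(\mu)\big).
$$
Here $\mu$ ranges over $\{E<\infty\}$, $\mu^*$ over $\argmin E$, and $\Gamma$ over weakly continuous paths from $\mu$ to $\mu^*$.

\begin{Thm}\label{thm:exp}
Under Assumption \ref{asm},
$$
\lim_{N\to\infty}\frac\nu N\log\frac1{\gamma_N}=\lim_{N\to\infty}\frac\nu N\log\frac1{\ell_N}=\sD(W)\le\frac{\sD(\Phi)}\rho.
$$
\end{Thm}

Whether the agents are slowed down by the barrier of $\Phi$ depends on their patience.

\begin{Thm}\label{thm:discount}
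Suppose that Assumption \ref{asm} holds.
\begin{enumerate}[(i)]
\item \emph{Impatient agents.} Assume that $X\mapsto\cF(\Law(X\bmod2\pi))+\frac{\rho^2}8\E|X|^2$ is convex on square-integrable $\R^d$-valued random variables, as is the case for all large $\rho$. Then every equilibrium is optimal, and $\sD(W)=\sD(\Phi)/\rho$.
\item \emph{Patient agents.} Assume that $\Phi_0:=\frac{\nu^2}2I+\cF$ has a unique minimizer, and that it is nondegenerate in the sense of \eqref{eq:h} with $\Phi_0$ in place of $\Phi$. Then \eqref{U} holds for all sufficiently small $\rho>0$. For each such $\rho$, $\inf_N\ell_N>0$.
\end{enumerate}
\end{Thm}

In Section \ref{sec:Kuramoto} we apply Theorem \ref{thm:main} to the Kuramoto MFG of Carmona, Cormier, and Soner \cite{CCS}. We also give a potential for which relaxation is exponentially slow at one discount rate and uniformly fast at each small one, although $\sD(\Phi)/\rho\to\infty$ as $\rho\downarrow0$. We do not treat closed-loop Nash equilibria, and we do not identify the limit of $\ell_N$ under \eqref{U}.

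The closest earlier results concern mean-field Gibbs measures, with density proportional to $e^{-NE(\mu^x)/\nu}$ for a given regular energy $E$. Delgadino, Gvalani, Pavliotis, and Smith \cite{DGPS} related uniform log-Sobolev inequalities for these measures to the free energy landscape, and our proof of Theorem \ref{thm:main} (i) follows their argument. Uniform inequalities were proved for convex $E$ by Wang \cite{Wa} and Chewi, Nitanda, and Zhang \cite{CNZ}, and beyond convexity by Bauerschmidt, Bodineau, and Dagallier \cite{BBD}. Monmarch\'e \cite{Mo} derived them from a Polyak--{\L}ojasiewicz inequality and uniqueness of the minimizer, when the non-convex part of $E$ depends on finitely many moments. The limiting constant is studied in \cite{LSlimit}. For metastability of such systems, see Dawson and G\"artner \cite{DG} and Banerjee \cite{Ba}. The finite-dimensional model for Theorem \ref{thm:exp} is due to Holley, Kusuoka, and Stroock \cite{HKS}.

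These results do not cover $\pi_N$. A perturbation argument would require $V$ to be regular and $v_N-NV(\mu^x)$ to be bounded. Without convexity $V$ need not be differentiable, and the bound of Cardaliaguet, Jackson, Mimikos-Stamatopoulos, and Souganidis \cite{CJMS}, proved for finite horizons, is local to a region of regularity. We use only the one-sided estimate $v_N\le NV(\mu^x)+C$. It suffices because \eqref{eq:HJB} conjugates $L_N$ to a Schr\"odinger operator whose potential contains $v_N$ with a minus sign and without derivatives. We then bound this operator from below, in the spirit of Bogoliubov theory for mean-field bosons \cite{LNSS}. For long-time behavior in the continuum, see Cardaliaguet and Porretta \cite{CP} in the monotone case and Masoero \cite{Ma} in the potential case. Chaos estimates of turnpike type for mean-field control are the subject of \cite{chaos}.

\medskip
The following hypothesis stands in the rest of the paper.

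\begin{Asm}\label{asm}
For every integer $s>d/2$, $\cF$ is the restriction to $\cP$ of a $C^\infty$ function on $H^{-s}(\T^d)$.
\end{Asm}

This covers smooth $k$-body interactions and smooth functions of finitely many smooth moments, and it implies the hypotheses of \cite{Ho}. The set $\cP$ is convex and compact in $H^{-s}$, whose norm metrizes weak convergence. Hence all derivatives of $\cF$ are bounded on $\cP$.

\medskip
{\bf Structure.} Section \ref{sec:entropy} answers \eqref{Q1}. Parts (i) and (ii) of Theorem \ref{thm:main} are proved in Section \ref{sec:LSI}, and part (iii) in Section \ref{sec:gap}. Section \ref{sec:meta} proves Theorems \ref{thm:exp} and \ref{thm:discount}, and Section \ref{sec:Kuramoto} contains the applications. Two auxiliary lemmas are proved in the appendices.

\medskip
{\bf Notation.} We write $P(g):=\int g\,\d P$. If $\d P=\psi^2\,\d P'$, then $H(P|P'):=P(\log\psi^2)$ and $I(P|P'):=4P'(|\nabla\psi|^2)$. The same quantities relative to Lebesgue measure are $\Ent(P)$ and $I(P)$. All are $+\infty$ where undefined. The Wasserstein distances are $\mathbf d_1$ and $\mathbf d_2$. We fix an integer $s>d/2+1$, so that $x\mapsto\mu^x\in H^{-s}$ is $CN^{-1/2}$-Lipschitz. Constants $c,C>0$ never depend on $N$.

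We use the following standard facts, see \cite{BGL}. The \emph{entropy inequality} is $P(g)\le H(P|P')+\log P'(e^g)$. Multiplying a density by $e^b$ changes its Poincar\'e and log-Sobolev constants by at most the factor $e^{\osc b}$ (Holley--Stroock). Log-Sobolev inequalities tensorize, and they imply hypercontractivity and Gaussian concentration of Lipschitz functions with dimension-free constants. Finally, by Rothaus' lemma,
\begin{equation}\label{eq:Rothaus}
H(\cdot|\pi_N)\le a\,I(\cdot|\pi_N)+b\qquad\Longrightarrow\qquad \ell_N^{-1}\le C\big(a+(1+b)\gamma_N^{-1}\big).
\end{equation}

\section{The Lyapunov functional as an entropy}\label{sec:entropy}

We recall some facts from \cite[Proposition 1.1, Lemmas 1.2 and 1.3, Theorem 1.5]{Ma}. The infimum in \eqref{eq:V} is attained. Each minimizer solves \eqref{eq:MFG} with $\alpha=-\nabla u$ and remains optimal from every later time. The derivatives $\nabla u$ and $D^2u$ are bounded uniformly over all equilibria, and $V$ is $\mathbf d_1$-Lipschitz. The bound on $\nabla u$ and the Lipschitz constant of $V$ are uniform in $\rho\in(0,1]$.

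The next lemma is the discounted form of known estimates \cite{La,DDJ}. Its proof is in Appendix \ref{app:HJB}.

\begin{Lem}\label{lem:vN}
We have $|\nabla_{x_i}v_N|\le C$ and $v_N(x)\le NV(\mu^x)+C$. Moreover, $\sup_x|N^{-1}v_N(x)-V(\mu^x)|\to0$.
\end{Lem}

By the theorems of Sanov and Varadhan, every continuous $E:\cP\to\R$ satisfies
\begin{equation}\label{eq:Laplace}
\frac\nu N\log\int e^{-NE(\mu^x)/\nu}\,\d x\longrightarrow-\min(E+\nu\,\Ent).
\end{equation}
Together with Lemma \ref{lem:vN}, they also show that $\mu^x$ satisfies under $\pi_N$ the large deviation principle with speed $N$ and rate function $(W-\min W)/\nu$. Set
$$
\Psi:=\frac{\nu^2}2I+\cF-\rho V,\qquad\text{so that}\qquad\Phi=\rho W+\Psi.
$$

\begin{Lem}\label{lem:identity}
Every law $P$ on $(\T^d)^N$ satisfies
\begin{equation}\label{eq:identity}
\frac{\nu^2}2I(P|\pi_N)=\frac{\nu^2}2I(P)+P\big(N\cF(\mu^x)-\rho v_N\big).
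\end{equation}
If $\mu\in\cP$ and $I(\mu)<\infty$, then
\begin{equation}\label{eq:limits}
\frac\nu NH(\mu^{\otimes N}|\pi_N)\to W(\mu)-\min W,\qquad\frac{\nu^2}{2N}I(\mu^{\otimes N}|\pi_N)\to\Psi(\mu).
\end{equation}
\end{Lem}

\begin{proof}
The left side of \eqref{eq:identity} is $\frac12P(|\nu\nabla\log P+\nabla v_N|^2)=\frac{\nu^2}2I(P)+P(\frac12|\nabla v_N|^2-\nu\Delta v_N)$, and we insert \eqref{eq:HJB}. Next,
$$
\nu H(\mu^{\otimes N}|\pi_N)=N\nu\,\Ent(\mu)+\mu^{\otimes N}(v_N)+\nu\log\int e^{-v_N/\nu}\,\d x.
$$
Both limits now follow from Lemma \ref{lem:vN}, \eqref{eq:Laplace}, and the law of large numbers.
\end{proof}

Combined with \eqref{eq:limits}, the next proposition proves \eqref{eq:answer}. Its dissipation identity is analogous to the one for weighted energy-dissipation functionals in \cite{RSSS}.

\begin{Prop}\label{prop:W}
\begin{enumerate}[(i)]
\item Along an optimal equilibrium, $W(\mu_t)$ is non-increasing on $[0,\infty)$, and for $t>0$,
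$$
\cL(t)=\rho W(\mu_t),\qquad\cQ(t)=2\Psi(\mu_t),\qquad\frac{\d}{\d t}W(\mu_t)=-2\Psi(\mu_t).
$$
\item We have $\Psi\ge0$ and $\{\Psi=0\}=\cZ$. Moreover, $\min\Phi=\rho\min W$ and $\emptyset\ne\argmin W=\argmin\Phi\subset\cZ$.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) Dynamic programming and the Fokker--Planck equation give
$$
\frac{\d}{\d t}V(\mu_t)=\rho V(\mu_t)-\tfrac12\mu_t(|\nabla u|^2)-\cF(\mu_t),\qquad
\frac{\d}{\d t}\Ent(\mu_t)=-\nu I(\mu_t)-\int\nabla u\cdot\nabla m\,\d x\le\frac{\|\nabla u\|_\infty^2}{4\nu}.
$$
In particular $\Ent(\mu_t)\le\Ent(\mu_r)+C(t-r)$ for $0\le r\le t$, where the case $r=0$ follows by mollifying $\mu_0$ with the drift fixed. Expanding the square in $\cQ$ yields $\frac{\d}{\d t}W(\mu_t)=\rho W(\mu_t)-\Phi(\mu_t)-\frac12\cQ(t)$. Since $\dot\cL=-\rho\cQ$, the function $z:=\cL-\rho W(\mu_\cdot)$ solves $\dot z=\rho z$. On $[1,\infty)$ it grows at most linearly, so $z\equiv0$. The three identities follow. The entropy bound with $r=0$ extends the monotonicity to $t=0$.

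(ii) If $I(\mu)<\infty$, the drift $\nu\nabla\log m$ keeps $\mu$ constant at cost $(\frac{\nu^2}2I(\mu)+\cF(\mu))/\rho$. Hence $\Psi(\mu)\ge0$, with equality exactly when this control is optimal. A stationary equilibrium has drift $-\nabla u=\nu\nabla\log m$, so $\{\Psi=0\}=\cZ$. The lower semicontinuous function $W$ attains its minimum. Along an optimal equilibrium that starts from a minimizer, (i) forces $\cQ\equiv0$, so the flow is constant. Thus $\Psi=0$ on $\argmin W$, and the remaining claims follow from $\Phi=\rho W+\Psi$.
\end{proof}

\section{Uniform log-Sobolev inequality}\label{sec:LSI}

This section proves Theorem \ref{thm:main} (i) and (ii).

\subsection{Linearization}\label{ssec:lin}

Let $(\bar u,\bar\mu)$ be a stationary equilibrium. Then $\bar u$ is smooth and $\bar m\propto e^{-\bar u/\nu}$. The operator $A$ is self-adjoint on $L^2(\bar\mu)$, with $\langle\phi,A\phi\rangle=\nu\bar\mu(|\nabla\phi|^2)$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ be its eigenvalues and $e_0=1,e_1,e_2,\dots$ orthonormal eigenfunctions. For $r\in\Z$, let $\sH^r$ be the space of distributions $\xi=\sum_{k\ge1}\xi_ke_k$ with $\|\xi\|_r^2:=\sum_k\lambda_k^r\xi_k^2<\infty$. By elliptic regularity this norm is equivalent to that of $H^r$. We abbreviate $\|\cdot\|:=\|\cdot\|_{-s}$, and we write each $\mu\in\cP$ as
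$$
\mu=(1+\xi)\bar\mu,\qquad\xi=\xi(\mu):=\sum_{k\ge1}\mu(e_k)e_k\in\sH^{-s}.
$$
Define $K$ by $\langle\xi,K\xi'\rangle=D^2\cF(\bar\mu)[\xi\bar\mu,\xi'\bar\mu]$. It is bounded from $\sH^{-r}$ to $\sH^r$ for every $r$. The Hessian of $\xi\mapsto\Phi((1+\xi)\bar\mu)$ at $0$ is
$$
M:=\rho\nu+\nu A+K.
$$
The perturbation in \eqref{eq:h} corresponds to $\xi=A\phi/\nu$. Hence $h=\inf_\xi\langle\xi,M\xi\rangle/(\nu\|\xi\|_{-1}^2)$, which is the lowest eigenvalue of
\begin{equation}\label{eq:hop}
\nu^{-1}A^{1/2}MA^{1/2}=A^2+\rho A+\nu^{-1}A^{1/2}KA^{1/2}\qquad\text{on }\sH^0.
\end{equation}
This operator has compact resolvent and smooth eigenfunctions, so the infimum is attained at a smooth $\xi$. We have $M\ge h\nu A^{-1}$ and $M\ge\nu A-CA^{-1}$. A convex combination of these bounds shows that
\begin{equation}\label{eq:Garding}
h>0\quad\Longrightarrow\quad M\ge cA.
\end{equation}

\subsection{Necessity}

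\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Suppose that $\ell_N\ge\ell>0$ along a subsequence. By \eqref{eq:limits}, $\Psi\ge\ell(W-\min W)$, so $\cZ=\argmin W$. Fix $\bar\mu\in\cZ$. The Otto--Villani theorem \cite{OV} gives $\mathbf d_2^2(P,\pi_N)\le(2\nu/\ell)H(P|\pi_N)$. Apply this to $P=\mu^{\otimes N}$ and $P=\bar\mu^{\otimes N}$, and use $\mathbf d_2^2(\mu^{\otimes N},\bar\mu^{\otimes N})=N\mathbf d_2^2(\mu,\bar\mu)$. By the triangle inequality and \eqref{eq:limits},
$$
\frac\ell2\,\mathbf d_2^2(\mu,\bar\mu)\le W(\mu)-\min W\le\frac{\Phi(\mu)-\Phi(\bar\mu)}\rho\qquad\text{whenever }I(\mu)<\infty.
$$
Hence $\cZ=\{\bar\mu\}$. For smooth $\xi\ne0$ and $\mu=(1+\eps\xi)\bar\mu$, we have $\mathbf d_2(\mu,\bar\mu)\ge\mathbf d_1(\mu,\bar\mu)=c_\xi|\eps|$ with $c_\xi>0$. Thus $\langle\xi,M\xi\rangle>0$, and $h>0$.
\end{proof}

\subsection{Comparison with independent agents}

From here to the end of Section \ref{sec:gap} we assume \eqref{U}. Normalize $\bar f:=f(\cdot,\bar\mu)$, and with it $\bar u$, by $\bar\mu(\bar f)=\cF(\bar\mu)$. Set
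$$
R(\mu):=\cF(\mu)-\mu(\bar f),\qquad U(\mu):=V(\mu)-\mu(\bar u),\qquad w_N(x):=v_N(x)-\sum_i\bar u(x_i).
$$
By Taylor's formula, $R(\mu)=\frac12\langle\xi,K\xi\rangle+O(\|\xi\|^3)$. Let $(\mu_t)$ start from $\mu$ and have drift $-\nabla\bar u+\beta_t$, with $\beta$ smooth and bounded. Differentiating $e^{-\rho t}\mu_t(\bar u)$ and using the equation for $\bar u$, we get
\begin{equation}\label{eq:Ucontrol}
U(\mu)\le\int_0^\infty e^{-\rho t}\Big(\tfrac12\mu_t(|\beta_t|^2)+R(\mu_t)\Big)\d t.
\end{equation}
For $\beta=0$ we have $\xi(\mu_t)=e^{-tA}\xi$. Therefore
\begin{equation}\label{eq:quadratic}
|R(\mu)|\le C\|\xi\|^2,\qquad U(\mu)\le C\|\xi\|^2,\qquad\mu\in\cP.
\end{equation}
A better control gives a finer local bound. Let $\Pi_n$ be the projection onto the span of $e_1,\dots,e_n$.

\begin{Lem}\label{lem:local}
There is $\theta\in(0,1/2)$ with the following property. For each $\eps>0$ there are $n\ge1$ and a neighborhood of $\bar\mu$ in $\cP$ on which
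$$
R(\mu)-\rho U(\mu)\ge-(1-2\theta)\frac\nu2\|\Pi_n\xi\|_1^2-2\eps\|\xi\|^2.
$$
\end{Lem}

\begin{proof}
The form $K$ is bounded on $\sH^{-s-1}$. We can therefore fix $n$ such that
\begin{equation}\label{eq:tail}
|\langle\zeta,K\zeta\rangle-\langle\Pi_n\zeta,K\Pi_n\zeta\rangle|\le\eps\|\zeta\|^2,\qquad\zeta\in\sH^{-s}.
\end{equation}
Set $y:=\Pi_n\xi$, $a:=h/\rho$, and $\phi:=\nu(y-aA^{-1}y)$. We use the control $\beta_t:=e^{-at}\nabla\phi$. Then $\xi_t:=\xi(\mu_t)$ solves
$$
\partial_t\xi_t=-A\xi_t+e^{-at}(A-a)y-e^{-at}\,\bar m^{-1}\nabla\cdot(\bar m\,\xi_t\nabla\phi).
$$
Without the last term, the solution would be $\hat\xi_t:=e^{-at}y+e^{-tA}(\xi-y)$, and $\|\hat\xi_t\|\le\|\xi\|$. The last term has $\sH^{-s-1}$ norm at most $C_n\|\xi\|\|\xi_t\|$. The norm of $e^{-tA}:\sH^{-s-1}\to\sH^{-s}$ is at most $Ct^{-1/2}e^{-\lambda_1t/2}$. By Duhamel's formula,
$$
\sup_t\|\xi_t-\hat\xi_t\|\le C_n\|\xi\|\sup_t\|\xi_t\|.
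$$
The suprema are finite because $\mu_t\in\cP$. For small $\|\xi\|$ it follows that $\sup_t\|\xi_t-\hat\xi_t\|\le C_n\|\xi\|^2$. With \eqref{eq:tail}, this gives
$$
\tfrac12\mu_t(|\beta_t|^2)+R(\mu_t)\le\frac{e^{-2at}}2\big\langle y,(\nu A-2a\nu+a^2\nu A^{-1}+K)y\big\rangle+\frac\eps2\|\xi\|^2+C_n\|\xi\|^3.
$$
Also $R(\mu)\ge\frac12\langle y,Ky\rangle-\frac\eps2\|\xi\|^2-C\|\xi\|^3$. Using \eqref{eq:Ucontrol} and collecting terms,
$$
R(\mu)-\rho U(\mu)+\frac\nu2\|y\|_1^2\ge\frac a{2(\rho+2a)}\big\langle y,(2M-a\rho\nu A^{-1})y\big\rangle-\eps\|\xi\|^2-C_n\|\xi\|^3.
$$
Since $a\rho=h$, \eqref{eq:Garding} gives $2M-a\rho\nu A^{-1}\ge M\ge cA$. This determines $\theta$ independently of $\eps$. Finally, we choose the neighborhood so that $C_n\|\xi\|\le\eps$.
\end{proof}

We now pass to $N$ agents. Let $\bar L:=\sum_iA_{x_i}$ and
$$
\bar P:=\bar\mu^{\otimes N},\qquad\bar I(P):=\frac{\nu^2}2I(P|\bar P),\qquad\Xi(x):=N\|\xi(\mu^x)\|^2.
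$$
The product $\bar P$ satisfies a uniform log-Sobolev inequality. The function $\sqrt\Xi$ is $C$-Lipschitz, and $\bar P(\Xi)\le C$ by independence. Hence $\bar P(e^{c\Xi})\le C$. With the entropy inequality we obtain
\begin{equation}\label{eq:product}
H(P|\bar P)\le C\bar I(P),\qquad P(\Xi)\le C_0\big(1+\bar I(P)\big).
\end{equation}
Expanding $P(|\nu\nabla\log(\d P/\d\bar P)-\nabla w|^2)\ge0$ shows that, for smooth $w$,
\begin{equation}\label{eq:DV}
\bar I(P)\ge P\big(\bar Lw-\tfrac12|\nabla w|^2\big).
\end{equation}
By the Donsker--Varadhan formula, $\bar I(P)$ is the supremum of the right side over $w$. Subtracting the equation for $\bar u$ from \eqref{eq:HJB} gives
\begin{equation}\label{eq:w}
\rho w_N+\bar Lw_N+\tfrac12|\nabla w_N|^2=NR(\mu^x).
\end{equation}
As in Lemma \ref{lem:identity}, it follows that
\begin{equation}\label{eq:identity2}
\frac{\nu^2}2I(P|\pi_N)=\bar I(P)+P\big(NR(\mu^x)-\rho w_N\big),\qquad\Psi(\mu)=\frac{\nu^2}2I(\mu|\bar\mu)+R(\mu)-\rho U(\mu).
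\end{equation}
The next proposition is the central estimate. Its additive error is of order $1$, whereas the individual terms are typically of order $N$.

\begin{Prop}\label{prop:coercive}
For all $N$ and all laws $P$, we have $\bar I(P)\le C(1+I(P|\pi_N))$.
\end{Prop}

\begin{proof}
We may assume $I(P)<\infty$. Let $G:=R-\rho U$, a continuous function on $\cP$. By Lemma \ref{lem:vN}, $w_N\le NU(\mu^x)+C$. In view of \eqref{eq:identity2}, it suffices to prove
\begin{equation}\label{eq:coercive}
\bar I(P)+P\big(NG(\mu^x)\big)\ge c\bar I(P)-C.
\end{equation}
We first show that each $\mu_0\in\cP$ has an open neighborhood $O$ such that \eqref{eq:coercive} holds for all $N$ and all $P$ concentrated on $\{\mu^x\in O\}$.

\emph{Step 1. The case $\mu_0\ne\bar\mu$.} By \eqref{U}, $\Psi(\mu_0)\in(0,\infty]$. By \eqref{eq:identity2} and the Donsker--Varadhan formula for $N=1$, there are $\phi\in C^\infty(\T^d)$ and $c\in(0,1)$ such that
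$$
(1-c)\,\mu\big(A\phi-\tfrac12|\nabla\phi|^2\big)+G(\mu)>0
$$
at $\mu=\mu_0$, and hence on a neighborhood. Now apply \eqref{eq:DV} with $w=\sum_i\phi(x_i)$.

\emph{Step 2. The case $\mu_0=\bar\mu$.} Apply Lemma \ref{lem:local} with $\eps:=\theta/(3C_0)$. Let $\xi=\xi(\mu^x)$, $y=\Pi_n\xi$, and $w(x):=\frac{N\nu}2\|y\|_0^2$. We regard $y$ as a function on $\T^d$. Then
$$
\bar Lw=N\nu\|y\|_1^2-\nu^2\sum_{k\le n}\mu^x(|\nabla e_k|^2),\qquad
\tfrac12|\nabla w|^2=\frac{N\nu^2}2\mu^x(|\nabla y|^2)\le\frac{N\nu}2\|y\|_1^2+C_nN\|\xi\|^3.
$$
If $O$ is small enough, \eqref{eq:DV} gives $\bar I(P)\ge P(\frac{N\nu}2\|y\|_1^2-\eps\Xi)-C$. By Lemma \ref{lem:local} and \eqref{eq:product},
$$
(1-2\theta)\bar I(P)+P(NG)\ge-3\eps P(\Xi)-C\ge-\theta\bar I(P)-C.
$$
This is \eqref{eq:coercive} with $c=\theta$.

\emph{Step 3. Localization.} Cover $\cP$ by finitely many of these neighborhoods $O_j$. Choose $H^{-s}$-Lipschitz functions $\chi_j$ on $\cP$ that vanish outside $O_j$ and satisfy $\sum_j\chi_j^2=1$. We view them as functions of $x$ through $\mu^x$, so that $|\nabla\chi_j|^2\le C/N$. Let $p_j:=P(\chi_j^2)$, and let $P_j:=\chi_j^2P/p_j$ when $p_j>0$. Since $\sum_j\chi_j\nabla\chi_j=0$, we have the IMS localization formula
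$$
\sum_jp_j\bar I(P_j)=\bar I(P)+2\nu^2\sum_jP(|\nabla\chi_j|^2)=\bar I(P)+O(N^{-1}).
$$
Summing the inequalities for the $P_j$ with weights $p_j$ proves \eqref{eq:coercive}.
\end{proof}

\subsection{Sufficiency}

Write $\d\pi_N=\psi_N^2\,\d\bar P$, where $\psi_N:=(e^{-w_N/\nu}/Z_N)^{1/2}$ and $Z_N:=\bar P(e^{-w_N/\nu})$. Proposition \ref{prop:coercive} with $P=\pi_N$, and \eqref{eq:product}, give
\begin{equation}\label{eq:pi}
\pi_N(|\nabla w_N|^2)=2\bar I(\pi_N)\le C,\qquad\pi_N(\Xi)\le C.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
\emph{Step 1. A defective inequality.} By \eqref{eq:identity2} with $P=\pi_N$, \eqref{eq:quadratic}, and \eqref{eq:pi}, we have $\rho\,\pi_N(w_N)\ge\pi_N(NR)\ge-C$. Hence
$$
\nu\log Z_N=-\pi_N(w_N)-\nu H(\pi_N|\bar P)\le C.
$$
By Lemma \ref{lem:vN} and \eqref{eq:quadratic}, $w_N\le C(1+\Xi)$. Consequently,
\begin{equation}\label{eq:lower}
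\psi_N\ge e^{-C(1+\Xi)}.
\end{equation}
Using \eqref{eq:product} and Proposition \ref{prop:coercive},
$$
H(P|\pi_N)=H(P|\bar P)-2P(\log\psi_N)\le C\big(1+\bar I(P)\big)\le C\big(1+I(P|\pi_N)\big).
$$
By \eqref{eq:Rothaus}, it remains to bound $\gamma_N$ from below.

\emph{Step 2. A uniform gap.} We use a positivity argument of the kind found in Aida \cite{Ai}. Assume $\gamma_N\le1$. Let $g_\pm$ be the positive and negative parts of an eigenfunction for $\gamma_N$, each normalized in $L^2(\pi_N)$. They are orthogonal, and $\nu\pi_N(|\nabla g_\pm|^2)=\gamma_N$. Since $0\le1-e^{-tL_N}\le tL_N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:overlap}
\pi_N\big(g_+e^{-tL_N}g_-\big)=-\pi_N\big(g_+(1-e^{-tL_N})g_-\big)\le t\gamma_N.
\end{equation}
By \eqref{eq:identity2}, multiplication by $\psi_N$ conjugates $L_N$ to the operator $\bar L+\mathcal V$ on $L^2(\bar P)$, where $\mathcal V:=(NR-\rho w_N)/(2\nu)$. Let $\bar X$ be the stationary diffusion with generator $-\bar L$. By the Feynman--Kac formula, the left side of \eqref{eq:overlap} equals
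\begin{equation}\label{eq:FK}
\E\Big[(g_+\psi_N)(\bar X_0)\,(g_-\psi_N)(\bar X_t)\,\exp\Big(-\int_0^t\mathcal V(\bar X_r)\,\d r\Big)\Big].
\end{equation}

Let $P_\pm:=g_\pm^2\pi_N$ and $E_\pm:=\{g_\pm\psi_N\ge1/2\}$. Then $P_\pm(E_\pm)\ge3/4$. By Proposition \ref{prop:coercive} and \eqref{eq:product}, $H(P_\pm|\bar P)\le C$. The entropy inequality yields $P_\pm(E_\pm)\log(1/\bar P(E_\pm))\le C+\log2$, so $\bar P(E_\pm)\ge b$ for some $b>0$ independent of $N$. Fix $t$ with $e^{-\lambda_1t}\le b^2/2$. Since $\bar L$ has gap $\lambda_1$, the event $\{\bar X_0\in E_+,\ \bar X_t\in E_-\}$ has probability at least $b^2/2$.

Next, $(-w_N)_+\le\nu e^{-w_N/\nu}$ and $Z_N\le C$. With \eqref{eq:quadratic}, this gives $\bar P(\mathcal V_+)\le C$. By Markov's inequality, there is $C_1$ such that $\int_0^t\mathcal V(\bar X_r)\,\d r\le C_1$ outside an event of probability at most $b^2/4$. So \eqref{eq:FK} is at least $b^2e^{-C_1}/16$. By \eqref{eq:overlap}, $\gamma_N\ge c$. We have proved $\inf_N\ell_N>0$.

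\emph{Step 3. Proof of \eqref{eq:turnpike}.} Gaussian concentration and \eqref{eq:pi} now give
\begin{equation}\label{eq:expmoment}
\pi_N(e^{c\Xi})\le C.
\end{equation}
Let $P_t:=\Law(X_t)$. By Girsanov's theorem and $|\nabla_{x_i}v_N|\le C$, the entropy of $P_1$ relative to the law of the uncontrolled system at time $1$ is at most $CN$. That law has density at most $C^N$, and $\pi_N$ has density at least $C^{-N}$. Thus $H(P_1|\pi_N)\le CN$. For $t\ge1$, the entropy inequality gives $P_t(\Xi)\le C(1+H(P_t|\pi_N))\le C(1+Ne^{-ct})$. For $t\le1$, \eqref{eq:turnpike} holds because $\cP$ is bounded in $H^{-s}$.
\end{proof}

\section{Limit of the spectral gap}\label{sec:gap}

This section proves Theorem \ref{thm:main} (iii). Let $h=h_1\le h_2\le\dots$ be the eigenvalues of \eqref{eq:hop}. Applying $A^{-1/2}$ to an eigenbasis, we obtain smooth functions $\phi_j$ with dense span in $\sH^0$ and
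\begin{equation}\label{eq:phi}
(A^2+\rho A+\nu^{-1}KA)\phi_j=h_j\phi_j.
\end{equation}
Let $\omega_j:=\sqrt{\rho^2/4+h_j}-\rho/2>0$. For smooth $\phi\in\sH^0$, set
$$
Y_\phi(x):=N^{-1/2}\sum_i\phi(x_i)=\sqrt N\langle\xi(\mu^x),\phi\rangle,\qquad Y_j:=Y_{\phi_j}.
$$
We have $|Y_\phi|\le\|\phi\|_s\sqrt\Xi$. By \eqref{eq:expmoment}, all moments of $Y_\phi$ under $\pi_N$ are bounded in $N$. The $Y_j$ are approximate eigenfunctions of $L_N$.

\begin{Lem}\label{lem:quasi}
For each $j$, $\|(L_N-\omega_j)Y_j\|_{L^2(\pi_N)}\le C_jN^{-1/2}$.
\end{Lem}

\begin{proof}
We drop the index $N$ and write $\phi=\phi_j$ and $Y=Y_j$. Let $\mathsf B$ be the block-diagonal matrix with blocks $D^2\bar u(x_i)$, and let $L=\bar L+\nabla w\cdot\nabla$ act componentwise on vector fields. Differentiating \eqref{eq:w} and $\bar LY=Y_{A\phi}$ gives
$$
(\rho+L)\nabla w=\nabla(NR)-\mathsf B\nabla w,\qquad L\nabla Y=\nabla Y_{A\phi}-\mathsf B\nabla Y+D^2Y\,\nabla w.
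$$
For smooth $g$, the product rule and one integration by parts yield
$$
\pi\big(g\,L(\nabla w\cdot\nabla Y)\big)=\pi\big(g\,[L\nabla w\cdot\nabla Y-\nabla w\cdot L\nabla Y]\big)+2\nu\,\pi\big(D^2Y[\nabla w,\nabla g]\big).
$$
We also have $LY=Y_{A\phi}+\nabla w\cdot\nabla Y$ and $(\rho+L)Y_{A\phi}=Y_{(A^2+\rho A)\phi}+\nabla w\cdot\nabla Y_{A\phi}$. When these identities are combined, the terms with $\mathsf B$ and the terms $\nabla w\cdot\nabla Y_{A\phi}$ cancel:
\begin{equation}\label{eq:second-order}
\pi\big(g\,(\rho+L)LY\big)=\pi\big(g\,[Y_{(A^2+\rho A)\phi}+\nabla(NR)\cdot\nabla Y]\big)+\pi\big(D^2Y[\nabla w,\,2\nu\nabla g-g\nabla w]\big).
\end{equation}

Let $\|g\|_*^2:=\pi(g^2+|\nabla g|^2)$. Proposition \ref{prop:coercive}, applied to $P=g^2\pi/\pi(g^2)$, states that $\pi(|2\nu\nabla g-g\nabla w|^2)\le C\|g\|_*^2$. The matrix $D^2Y$ has operator norm at most $CN^{-1/2}$. With \eqref{eq:pi}, the last term of \eqref{eq:second-order} is therefore bounded by $CN^{-1/2}\|g\|_*$.

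Next, with $\xi=\xi(\mu^x)$, we have $\nabla_{x_i}(NR)=\nabla f(x_i,\mu^x)-\nabla\bar f(x_i)=\nabla(K\xi)(x_i)+O(\|\xi\|^2)$. Replacing $\mu^x$ by $\bar\mu$ in $\mu^x(\nabla K\xi\cdot\nabla\phi)$ causes another error $O(\|\xi\|^2)$. Hence
$$
\nabla(NR)\cdot\nabla Y=\sqrt N\,\bar\mu(\nabla K\xi\cdot\nabla\phi)+O(\Xi/\sqrt N)=\nu^{-1}Y_{KA\phi}+O(\Xi/\sqrt N).
$$
By \eqref{eq:phi} and \eqref{eq:expmoment}, $|\pi(g\,(L^2+\rho L-h_j)Y)|\le CN^{-1/2}\|g\|_*$. Now factor $L^2+\rho L-h_j=(L+\rho+\omega_j)(L-\omega_j)$ and take $g=(L-\omega_j)Y$. The left side is then at least $c\|g\|_*^2$.
\end{proof}

For the lower bound we need compactness of symmetric functions. Let $\sG$ be the centered Gaussian process on $\sH^0$ with $\E[\sG(\phi)\sG(\phi')]=\langle\phi,\phi'\rangle$. The following lemma is proved in Appendix \ref{app:compact}.

\begin{Lem}\label{lem:compact}
Let $\varphi_N,\varphi_N'$ be symmetric functions on $(\T^d)^N$, given for infinitely many $N$, with unit norm in $L^2(\bar P)$ and $\bar P(|\nabla\varphi_N|^2+|\nabla\varphi'_N|^2)\le C$. Then there are $\sigma(\sG)$-measurable $\varphi,\varphi'$ with unit second moments such that, along a subsequence and in law under $\bar P$,
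$$
(\varphi_N,\varphi_N',Y_1,Y_2,\dots)\longrightarrow(\varphi,\varphi',\sG(\phi_1),\sG(\phi_2),\dots).
$$
\end{Lem}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
\emph{Step 1. Upper bound.} By \eqref{eq:pi} and symmetry, the first marginal of $\pi_N$ converges weakly to $\bar\mu$. The test function $e_1(x_1)$ gives $\limsup\gamma_N\le\lambda_1$. Moreover, $\pi_N(Y_1L_NY_1)\to\nu\bar\mu(|\nabla\phi_1|^2)>0$. By Lemma \ref{lem:quasi}, the $L^2(\pi_N)$ norm of $Y_1$ stays away from zero, and the distance from $\omega_1$ to the spectrum of $L_N$ tends to zero. Hence $\limsup\gamma_N\le\omega_1$.

Suppose now that $\gamma_N\to\gamma<\min\{\lambda_1,\omega_1\}$ along a subsequence. Let $g_N$ be normalized eigenfunctions for $\gamma_N$. The operator $L_N$ commutes with permutations. If $g_N$ is not symmetric, we replace it by a multiple of $g_N-g_N\circ\tau\ne0$ for a transposition $\tau$. After relabeling and passing to a subsequence, either all $g_N$ are antisymmetric in $(x_1,x_2)$, or all are symmetric. By part (ii) and hypercontractivity, $\pi_N(g_N^4)\le C$.

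\emph{Step 2. The antisymmetric case.} Let $z=(x_3,\dots,x_N)$. The conditional law $\pi^z$ of $(x_1,x_2)$ is proportional to $e^{-w_N(\cdot,z)/\nu}\bar\mu^{\otimes2}$. It is symmetric, so $\pi^z(g_N)=0$. The functions $w_N(\cdot,z)$ are uniformly Lipschitz, so the densities of the $\pi^z$ are uniformly bounded from below. By \eqref{eq:pi} and symmetry, $\pi_N(|\nabla_{(x_1,x_2)}w_N|^2)\le C/N$. Thus $\nabla w_N(\cdot,z)\to0$ in $L^2(\T^{2d})$, in probability. By the Arzel\`a--Ascoli theorem, $\osc w_N(\cdot,z)\to0$ in probability. The Holley--Stroock bound for $\pi^z$ and the $L^4$ bound give
$$
\gamma_N\ge\nu\pi_N\big(|\nabla_{(x_1,x_2)}g_N|^2\big)\ge\lambda_1\pi_N\big(e^{-\osc w_N(\cdot,z)/\nu}g_N^2\big)\longrightarrow\lambda_1.
$$
This contradicts $\gamma<\lambda_1$.

\emph{Step 3. The symmetric case.} We claim that
\begin{equation}\label{eq:orth}
\pi_N\big(g_N\,p(Y_1,\dots,Y_n)\big)\to0\qquad\text{for every $n$ and every polynomial $p$.}
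\end{equation}
This is clear for constants. Let $p(Y)=\prod_jY_j^{k_j}$ be non-constant. We have $\nabla Y_i\cdot\nabla Y_j=\bar\mu(\nabla\phi_i\cdot\nabla\phi_j)+O(\sqrt{\Xi/N})$. By the chain rule, Lemma \ref{lem:quasi}, and \eqref{eq:expmoment},
$$
L_Np(Y)=\Big(\sum_jk_j\omega_j\Big)p(Y)+\tilde p(Y)+r_N,
$$
where $\tilde p$ is a fixed polynomial of lower degree and $r_N\to0$ in $L^{4/3}(\pi_N)$. Integrate against $g_N\pi_N$. Since $\sum_jk_j\omega_j\ge\omega_1>\gamma$, \eqref{eq:orth} follows by induction on the degree.

By Proposition \ref{prop:coercive}, Lemma \ref{lem:compact} applies to $\varphi_N=\psi_N$ and $\varphi_N'=g_N\psi_N$. By \eqref{eq:lower} and $\bar P(\Xi)\le C$, the limit $\varphi$ is positive almost surely. Since second moments converge, $\varphi_N^2$ and $(\varphi'_N)^2$ are uniformly integrable, and so is $\varphi_N\varphi_N'$. Also, for small $c$,
$$
\bar P\big(|\varphi_N\varphi_N'|e^{c\Xi}\big)=\pi_N\big(|g_N|e^{c\Xi}\big)\le C.
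$$
We may therefore pass to the limit in \eqref{eq:orth}. With $\sG_n:=(\sG(\phi_1),\dots,\sG(\phi_n))$, we obtain
$$
\E[\varphi\varphi'\,p(\sG_n)]=0\ \text{ for all polynomials }p,\qquad\E\big[|\varphi\varphi'|e^{c_n|\sG_n|^2}\big]<\infty\ \text{ for some }c_n>0.
$$
The entire function $\zeta\mapsto\E[\varphi\varphi'e^{i\zeta\cdot\sG_n}]$ thus vanishes, so $\E[\varphi\varphi'\,|\,\sG_n]=0$ for all $n$. The $\phi_j$ have dense span, so the $\sG_n$ generate $\sigma(\sG)$ up to null sets. Hence $\varphi\varphi'=0$, and then $\varphi'=0$. This contradicts $\E[(\varphi')^2]=1$.
\end{proof}

\section{Metastability}\label{sec:meta}

We no longer assume \eqref{U}.

\subsection{Exponential order of the gap}

We approximate $\pi_N$ by a finite mixture of Gibbs measures with convex energies. Uniform inequalities for such measures are known \cite{Wa,CNZ}. The version we need also follows from Theorem \ref{thm:main}.

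\begin{Lem}\label{lem:convex}
Let $E:\cP\to\R$ be a convex polynomial in finitely many Fourier coefficients. Then the laws proportional to $e^{-NE(\mu^x)/\nu}\d x$ satisfy a Poincar\'e inequality uniformly in $N$.
\end{Lem}

\begin{proof}
Let $e:=\delta_\mu E$. Consider the game with potential
$$
\tilde\cF(\mu):=\rho E(\mu)+\mu\big(\tfrac12|\nabla e(\cdot,\mu)|^2-\nu\Delta e(\cdot,\mu)\big),
$$
and mark its objects by a tilde. The function $NE(\mu^x)$ solves \eqref{eq:HJB} for $\tilde\cF$ up to a bounded error. By comparison, $|\tilde v_N-NE(\mu^x)|\le C$. Hence $\tilde V=E$ and $\tilde\Psi(\mu)=\frac12\mu(|\nu\nabla\log m+\nabla e(\cdot,\mu)|^2)$. At a zero $\bar\mu$ of $\tilde\Psi$, the function $\nu\log\bar m+e(\cdot,\bar\mu)$ is constant. Convexity then gives
$$
\tilde\Phi(\mu)-\tilde\Phi(\bar\mu)\ge\rho\big(\tilde W(\mu)-\tilde W(\bar\mu)\big)\ge\rho\nu H(\mu|\bar\mu).
$$
So the zero is unique and nondegenerate. We conclude by Theorem \ref{thm:main} (ii) and the Holley--Stroock bound.
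\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Write $\sD=\sD(W)$. Straight segments show that $0\le\sD\le\osc V$, because $\Ent$ is convex.

\emph{Step 1. Upper bound on $\gamma_N$.} By Lemma \ref{lem:vN}, the density of the first marginal of $\pi_N$ is bounded above and below. A test function of $x_1$ gives $\gamma_N\le C$, which suffices if $\sD=0$. Otherwise, take $\mu\in\cP$, $\mu^*\in\argmin W$, and a level $b$ with
$$
W(\mu)<b<\inf_\Gamma\sup_rW(\Gamma_r).
$$
Suppose that $\mu$ and $\mu^*$ are joined by a finite chain in $\{W\le b\}$ with steps of $H^{-s}$ length at most $\delta$. On the corresponding polygonal path, $W\le b+o(1)$ as $\delta\downarrow0$, because $\Ent$ is convex and $V$ is uniformly continuous. So for some $\delta>0$ there is no such chain. Then $\{W\le b\}$ splits into two sets at distance at least $\delta$, one containing $\mu$ and the other $\mu^*$.

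Let $\chi$ be Lipschitz on $\cP$, and equal to $1$ and $0$ on the respective $\delta/3$-neighborhoods of these sets. For $g(x):=\chi(\mu^x)$, the large deviation principle gives
\begin{align*}
\pi_N(|\nabla g|^2)&\le e^{-N(b-\min W)/\nu+o(N)},\\
\mathrm{Var}_{\pi_N}(g)&\ge\pi_N(g=1)\,\pi_N(g=0)\ge e^{-N(W(\mu)-\min W)/\nu-o(N)}.
\end{align*}
Optimizing over $b,\mu,\mu^*$ yields $\liminf\frac\nu N\log(1/\gamma_N)\ge\sD$.

\emph{Step 2. Approximation by a mixture.} Fix $\eps>0$. By uniform continuity, there are $n$ and $B$ such that $q(\eta):=B\sum_{|k|\le n}|\hat\eta(k)|^2$ satisfies $|V(\mu)-V(\mu')|\le\eps+q(\mu-\mu')$ on $\cP\times\cP$. Choose finitely many $\mu_j\in\cP$ with $\min_jq(\mu-\mu_j)\le\eps$ for all $\mu$. Set
$$
V_j(\mu):=V(\mu_j)+\eps+q(\mu-\mu_j),\qquad W_j:=V_j+\nu\,\Ent,\qquad\sigma_j:=e^{-NV_j(\mu^x)/\nu}\d x,\qquad\sigma:=\sum_j\sigma_j.
$$
Then $V\le\min_jV_j\le V+4\eps$. Hence the closed sets $\cP_j:=\{V_j\le V+4\eps\}$ cover $\cP$, and by Lemma \ref{lem:vN},
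\begin{equation}\label{eq:mixture}
\osc\log(\d\sigma/\d\pi_N)\le4\eps N/\nu+o(N).
\end{equation}

\emph{Step 3. Lower bound on $\gamma_N$.} We use a decomposition argument as in Madras and Randall \cite{MR}. Let $g$ be smooth, let $a_j$ be its $\sigma_j$-average, and write $|\cdot|$ for total mass. By Lemma \ref{lem:convex}, $\sigma_j((g-a_j)^2)\le C\sigma(|\nabla g|^2)$. Hence, for all $i,i'$,
\begin{equation}\label{eq:means}
|\sigma_i\wedge\sigma_{i'}|\,(a_i-a_{i'})^2\le C\sigma(|\nabla g|^2).
\end{equation}
Fix $\mu^*\in\argmin W$ and an index $*$ with $\mu^*\in\cP_*$. Given $j$, let $\eta_j$ minimize $W_j$. Since $W\le W_j$, there is a path from $\eta_j$ to $\mu^*$ on which $W\le\min W_j+\sD+\eps$. By connectedness, there are indices $j_0=j,j_1,\dots,j_r=*$ such that $\eta_j\in\cP_{j_1}$ and $\cP_{j_l}\cap\cP_{j_{l+1}}$ meets the path for $1\le l<r$. Evaluating at $\eta_j$ and at these meeting points,
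$$
\min_{\cP}\,\max\{W_{j_l},W_{j_{l+1}}\}\le\min W_j+\sD+5\eps,\qquad0\le l<r.
$$
By \eqref{eq:Laplace}, $|\sigma_{j_l}\wedge\sigma_{j_{l+1}}|\ge|\sigma_j|e^{-N(\sD+5\eps)/\nu-o(N)}$. Summing \eqref{eq:means} along the chain bounds $|\sigma_j|(a_j-a_*)^2$. Summing over $j$ then gives
$$
\sigma\big((g-a_*)^2\big)\le e^{N(\sD+5\eps)/\nu+o(N)}\sigma(|\nabla g|^2).
$$
By \eqref{eq:mixture}, $\limsup\frac\nu N\log(1/\gamma_N)\le\sD+9\eps$, and $\eps$ was arbitrary.

\emph{Step 4. The log-Sobolev constant.} The log-Sobolev inequality for Lebesgue measure on the torus, $|v_N|\le CN$, and \eqref{eq:identity} give $H(P|\pi_N)\le CI(P)+CN\le CI(P|\pi_N)+CN$. By \eqref{eq:Rothaus} and $\gamma_N\le C$, we get $c\gamma_N/N\le\ell_N\le\gamma_N$.

\emph{Step 5. Comparison of the barriers.} Let $W(\mu)<\infty$, $\mu^*\in\argmin W=\argmin\Phi$, and $\eps>0$. Follow an optimal equilibrium from $\mu$. By Proposition \ref{prop:W}, $W$ does not increase and $\int_0^\infty\Psi(\mu_t)\,\d t<\infty$. So $\Phi(\mu_t)\le\rho W(\mu)+\eps$ for some $t$. Continue from $\mu_t$ to $\mu^*$ by a path on which $\Phi\le\Phi(\mu_t)+\sD(\Phi)+\eps$. Since $\rho W\le\Phi$, the whole path satisfies $\rho W\le\rho W(\mu)+\sD(\Phi)+2\eps$.
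\end{proof}

\subsection{Impatient agents}

\begin{proof}[Proof of Theorem \ref{thm:discount} (i)]
By Assumption \ref{asm}, the second derivative of $r\mapsto\cF(\Law(X+rX'))$ is bounded by $C\E|X'|^2$, with $C$ depending only on $\cF$. So the convexity hypothesis holds for large $\rho$. We show that it makes $\Phi$ itself decrease along equilibria.

\emph{Step 1. Convexity of the control problems.} Lift the states to $\R^d$. Let $\eta$ be the difference of two states driven by the same noise, so that $\dot\eta$ is the difference of their controls. Expanding the square and integrating by parts gives the Hardy inequality
\begin{equation}\label{eq:Hardy}
\frac\rho2|\eta_0|^2+\int_0^\infty e^{-\rho t}\Big(|\dot\eta_t|^2-\frac{\rho^2}4|\eta_t|^2\Big)\d t\ge\int_0^\infty e^{-\rho t}\Big|\dot\eta_t-\frac\rho2\eta_t\Big|^2\d t.
\end{equation}
For fixed $X_0$, the functional $\alpha\mapsto\int_0^\infty e^{-\rho t}(\frac12\E|\alpha_t|^2+\cF(\Law(X_t)))\,\d t$ is therefore strictly convex on open-loop controls. At an equilibrium control, its directional derivatives agree with those of the individual player's cost, so they vanish. Hence each $\mu$ is the initial condition of exactly one equilibrium $(S_t\mu)_{t\ge0}$. Since \eqref{eq:V} has a minimizer, this equilibrium is optimal.

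Optimal flows have uniformly bounded drifts, and their limits are optimal by lower semicontinuity of the cost and continuity of $V$. By uniqueness, each $S_t:\cP\to\cP$ is continuous.

Applied to random variables with $N$ equally likely values, the hypothesis says that $N\cF(\mu^x)+\frac{\rho^2}8|x|^2$ is convex. By \eqref{eq:Hardy}, the $N$-agent cost plus $\frac\rho4|x|^2$ is jointly convex in the initial point $x$ and the control. Minimizing over the control gives $D^2v_N\ge-\rho/2$.

\emph{Step 2. Monotonicity of $\Phi$.} Let $I(\mu)<\infty$, and let $P_t$ be the law of the $N$ agents started from $\mu^{\otimes N}$. By the Bakry--\'Emery gradient estimate \cite{BGL}, $D^2v_N\ge-\rho/2$ implies $I(P_t|\pi_N)\le e^{\rho t}I(P_0|\pi_N)$. By the last paragraph of Appendix \ref{app:HJB}, $\mu^{X_t}\to S_t\mu$ in probability. The Fisher information is superadditive over one-agent marginals and lower semicontinuous, so $\liminf N^{-1}I(P_t)\ge I(S_t\mu)$. Lemmas \ref{lem:vN} and \ref{lem:identity} now yield
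$$
\Psi(S_t\mu)\le e^{\rho t}\Psi(\mu).
$$
By the semigroup property and Proposition \ref{prop:W}, $\frac{\d}{\d t}\Phi(S_t\mu)\le-2\rho\Psi+\rho\Psi\le0$ for $t>0$. Since also $\Phi(S_t\mu)\le\rho W(\mu)+e^{\rho t}\Psi(\mu)$, the function $\Phi(S_t\mu)$ is non-increasing on $[0,\infty)$. This extends to $I(\mu)=\infty$, because $I(S_t\mu)<\infty$ for $t>0$.

\emph{Step 3. Deformation of paths.} Let $\Phi(\mu)<\infty$, and let $\Gamma$ join $\mu$ to $\mu^*\in\argmin\Phi$ within $\{W\le b\}$. By Step 2 and Proposition \ref{prop:W},
$$
\Phi(S_T\Gamma_r)\le\frac1T\int_0^T(\rho W+\Psi)(S_t\Gamma_r)\,\d t\le\rho b+\frac{b-\min W}{2T}.
$$
Follow $(S_t\mu)_{t\le T}$, on which $\Phi\le\Phi(\mu)$, and then $(S_T\Gamma_r)_{r\le1}$, which ends at $S_T\mu^*=\mu^*$. Since $\Phi(\mu)\ge\rho W(\mu)$, this path satisfies $\Phi-\Phi(\mu)\le\rho(b-W(\mu))+(b-\min W)/(2T)$. Letting $T\uparrow\infty$ gives $\sD(\Phi)\le\rho\sD(W)$. The reverse inequality is part of Theorem \ref{thm:exp}.
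\end{proof}

\subsection{Patient agents}

\begin{proof}[Proof of Theorem \ref{thm:discount} (ii)]
Let $\mu^\circ$ be the minimizer of $\Phi_0$. Its density $m^\circ$ is smooth and positive, because $\sqrt{m^\circ}$ is the ground state of $-2\nu^2\Delta+f(\cdot,\mu^\circ)$. Recall that $\Psi=\Phi_0-\rho V\ge0$, and that $\osc V\le C$ uniformly in $\rho\le1$. Every $\mu\in\cZ$ therefore satisfies
$$
\Phi_0(\mu)=\rho V(\mu)\le\rho V(\mu^\circ)+C\rho\le\min\Phi_0+C\rho.
$$
By lower semicontinuity, $\cZ$ shrinks weakly to $\mu^\circ$ as $\rho\downarrow0$. Elements of $\cZ$ have densities proportional to $e^{-u/\nu}$. Here $\nabla u$ is uniformly bounded, and so is $\Delta u$ by the stationary equation and $|\rho u|\le\|f\|_\infty$. By elliptic regularity, the densities converge to $m^\circ$ in $C^1$.

At a positive density $m\in C^1$, the Hessian of $\Phi$ in a direction $\eta\in H^1$ with zero integral is
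$$
\rho\nu\int\frac{\eta^2}m\,\d x+\nu^2\int m\,\Big|\nabla\frac\eta m\Big|^2\d x+D^2\cF(m)[\eta,\eta].
$$
As a form on $H^1$, it depends continuously on $(\rho,m)\in[0,1]\times C^1$. It is coercive at $(0,m^\circ)$ by the argument for \eqref{eq:Garding}. For small $\rho$, it is thus coercive on a fixed $C^1$ ball around $m^\circ$. This ball contains at most one critical point of $\Phi$, and any such point is nondegenerate. For small $\rho$ the ball contains the nonempty set $\cZ$, which proves \eqref{U}.
\end{proof}

\section{Application to the Kuramoto MFG}\label{sec:Kuramoto}

In the Kuramoto MFG \cite{CCS}, $d=1$ and the potential is
$$
\cF_\kappa(\mu)=\kappa\iint\sin^2\Big(\frac{x-y}2\Big)\mu(\d x)\mu(\d y)=\frac\kappa2\big(1-\mu(\cos)^2-\mu(\sin)^2\big),\qquad\kappa>0.
$$
Let $\kappa_c:=2\nu(\rho+\nu)$. For $\kappa<\kappa_c$, the uniform distribution is the only stationary equilibrium \cite[Corollary 4.1]{Ho}.

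\begin{Cor}
For the potential $\cF_\kappa$, we have $\inf_N\ell_N>0$ if and only if $\kappa<\kappa_c$. In that case,
$$
\lim_{N\to\infty}\gamma_N=\sqrt{\Big(\nu+\frac\rho2\Big)^2-\frac\kappa2}-\frac\rho2.
$$
\end{Cor}

\begin{proof}
At the uniform distribution, $A=-\nu\partial_x^2$ and $\lambda_1=\nu$. The operator $K$ is $-\kappa/2$ times the projection onto the span of $\cos$ and $\sin$. By \eqref{eq:hop}, $h=(\kappa_c-\kappa)/2$. Hence \eqref{U} holds for $\kappa<\kappa_c$. Conversely, $\cZ$ is invariant under rotations, so \eqref{U} can only hold with $\bar\mu$ uniform, and then $h>0$ means $\kappa<\kappa_c$. Now apply Theorem \ref{thm:main}, noting that the stated limit is smaller than $\nu$.
\end{proof}

A variant without rotation invariance exhibits both regimes of Theorem \ref{thm:discount}.

\begin{Ex}
Let $d=1$, $\nu=1/10$, and $\cF^\flat(\mu):=-\frac12\mu(\cos)^2$. Write $\Phi^\flat_\rho$ for its free energy at discount rate $\rho\ge0$. On the hyperplane $\{\mu(\cos)=0\}$, $\Phi^\flat_\rho$ is minimized by the uniform distribution. For $\rho\le4$ we have $\nu(\rho+\nu)<1/2$, so the Hessian there is negative in the direction $\cos$. Hence $\Phi^\flat_\rho$ has two minimizers on opposite sides of the hyperplane, related by the shift by $\pi$, whose value lies strictly below all values on the hyperplane. Let $\mu^\circ$ be a minimizer for $\rho=0$, and set
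$$
\cF(\mu):=\cF^\flat(\mu)+\eps\sum_{k\in\Z}e^{-|k|}|\hat\mu(k)-\hat\mu^\circ(k)|^2
$$
for a small fixed $\eps>0$. Given any $\mu^*$, every path to $\mu^*$ from one of the two minimizers must meet the hyperplane. So there is $b>0$ such that $\sD(\Phi)\ge b$ for $\rho=4$ and for all small $\rho$.

The second derivative of $r\mapsto\cF^\flat(\Law(X+rX'))$ is at least $-2\E|X'|^2$. For small $\eps$, Theorem \ref{thm:discount} (i) therefore applies at $\rho=4$, and $\gamma_N$ is exponentially small in $N$. On the other hand, the added term makes $\mu^\circ$ the unique and nondegenerate minimizer of $\Phi_0$. By Theorem \ref{thm:discount} (ii), $\inf_N\ell_N>0$ for each small $\rho$, although $\sD(\Phi)/\rho\ge b/\rho$.
\end{Ex}

\appendix

\section{HJB estimates}\label{app:HJB}

\begin{proof}[Proof of Lemma \ref{lem:vN}]
\emph{Step 1. Gradient bound.} We have $\nabla_{x_i}[N\cF(\mu^x)]=\nabla f(x_i,\mu^x)$. Using the same controls from two initial configurations gives $|\nabla_{x_i}v_N|\le\|\nabla f\|_\infty/\rho$.

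\emph{Step 2. Upper bound.} Let $(u,\mu_t)$ be an optimal equilibrium with $\mu_0=\mu^x$. Let agent $i$ start from $x_i$ and use the feedback $-\nabla u(t,X^i_t)$. The agents are independent, and $\E\mu^{X_t}=\mu_t$ by linearity of the Fokker--Planck equation. Hence $\E\|\mu^{X_t}-\mu_t\|_{H^{-s}}^2\le C/N$. In the Taylor expansion of $\cF$ at $\mu_t$ the linear term has mean zero, so $\E\cF(\mu^{X_t})\le\cF(\mu_t)+C/N$. The expected control cost at time $t$ is $\frac N2\mu_t(|\nabla u|^2)$. Thus $v_N(x)\le NV(\mu^x)+C/\rho$.

\emph{Step 3. Lower bound.} This is the usual compactness argument, cf.\ \cite{La}. Start the optimal $N$-agent system from possibly random configurations with $\mu^{X_0}\to\mu$ in probability. By Step 1, the flux $j^N_t:=N^{-1}\sum_i\alpha^i_t\delta_{X^i_t}$ satisfies $|j^N_t|\le C\mu^{X_t}$. So the pairs $((\mu^{X_t})_{t\ge0},\,j^N_t\d t)$ are tight, for locally uniform convergence of the flows and vague convergence of the fluxes. For smooth $\phi$, the martingale part of $\mu^{X_t}(\phi)$ has variance $O(t/N)$. Hence every limit in law almost surely solves $\partial_t\mu_t=\nu\Delta\mu_t-\nabla\cdot j_t$ with $\mu_0=\mu$ and $|j_t|\le C\mu_t$, and it is admissible in \eqref{eq:V}.

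We have $\mu^{X_t}(|\d j^N_t/\d\mu^{X_t}|^2)\le N^{-1}\sum_i|\alpha^i_t|^2$, and the cost in \eqref{eq:V} is lower semicontinuous in the flow and the flux. Passing to a subsequence that realizes the lower limit,
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}N^{-1}\E v_N(X_0)\ge\E[\text{cost of the limit}]\ge V(\mu).
\end{equation}
Since $\cP$ is compact and $V$ is continuous, this and Step 2 give the uniform convergence.
\end{proof}

The argument applies along any subsequence, and by Step 2 both inequalities in \eqref{eq:liminf} are equalities. So every limit of the empirical flow is almost surely optimal in \eqref{eq:V}. If the optimal flow from $\mu$ is unique, the empirical flow converges to it in probability.

\section{Proof of Lemma \ref{lem:compact}}\label{app:compact}

Let $\mathbf n=(n_k)_{k\ge1}$ be a sequence of non-negative integers with $\sum_kn_k\le N$. Consider a product $e_{k_1}(x_1)\cdots e_{k_N}(x_N)$ in which each $e_k$ with $k\ge1$ occurs $n_k$ times and all other factors are $e_0=1$. Let $S_{N,\mathbf n}$ be its symmetrization, normalized in $L^2(\bar P)$. These functions form an orthonormal basis of the symmetric functions, and $\bar LS_{N,\mathbf n}=\lambda(\mathbf n)S_{N,\mathbf n}$ with $\lambda(\mathbf n):=\sum_kn_k\lambda_k$.

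Let $\mathrm{He}_n$ be the Hermite polynomials, orthonormal for the standard Gaussian law. The variables $S_{\mathbf n}:=\prod_k\mathrm{He}_{n_k}(\sG(e_k))$ are orthonormal. By the limit theorem for symmetric statistics of Dynkin and Mandelbaum \cite{DM}, any finite collection of the $S_{N,\mathbf n}$ and $Y_j$ converges jointly in law under $\bar P$ to the corresponding $S_{\mathbf n}$ and $\sG(\phi_j)$.

Write $\varphi_N=\sum_{\mathbf n}c_{N,\mathbf n}S_{N,\mathbf n}$. The gradient bound gives
$$
\sum_{\lambda(\mathbf n)>\Lambda}c_{N,\mathbf n}^2\le C/\Lambda,\qquad\Lambda>0,
$$
and only finitely many $\mathbf n$ satisfy $\lambda(\mathbf n)\le\Lambda$. Along a subsequence, the coefficients thus converge in $\ell^2$ to a unit vector $(c_{\mathbf n})$. Set $\varphi:=\sum_{\mathbf n}c_{\mathbf n}S_{\mathbf n}$, and define $\varphi'$ in the same way. The claimed convergence holds for the sums truncated at $\lambda(\mathbf n)\le\Lambda$. The truncation errors have second moments at most $C/\Lambda$, uniformly in $N$. Letting $\Lambda\uparrow\infty$ completes the proof.\qed

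\end{document}
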